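# The Conservative Bellman Equation with Real and Model Data: PPAD-Completeness for Multi-Step Rollouts below a Critical Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

The offline reinforcement learning algorithm MICRO applies a standard Bellman backup to real data and a robust backup to model rollouts. Each backup is a contraction, but the share of each at a state-action pair depends on the policy being learned. This paper studies the resulting equation in finite MDPs with an exact model and unlimited, fully covering data. Let $h$ be the rollout length, $H$ the effective horizon and $\alpha$ the entropy temperature. Fix the penalty coefficient in $(0,1]$ and the model data fraction in $(0,1)$. For $h\ge2$, large $H$ and $0\le\alpha\le c\,hH^{3/2}$, solving the equation to Bellman residual $1/200$ is PPAD-complete, and there can be exponentially many solutions whose values are $H/10$ apart. Here $c>0$ depends only on the two fixed parameters. The condition on $h$ is exact and the condition on $\alpha$ is tight up to a constant factor: if $h=1$ or $\alpha\ge3hH^{3/2}$, the value function is unique and a contracting iteration finds it.

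## 1 Introduction

Model-based offline reinforcement learning (RL) trains a critic on two sources of transitions. One is a fixed dataset. The other consists of short rollouts of the current policy in a learned model [Janner et al., 2019; Yu et al., 2020].

MICRO [Liu et al., 2024] treats the sources differently. A real transition receives the standard target, and a model transition receives a target lowered toward the worst state in an uncertainty set. Proposition 2 of that paper shows that each backup is a $\gamma$-contraction, and convergence is inferred from this.

However, a state-action pair can occur in both sources. The critic then fits an average of the two targets, weighted by how often the pair occurs in each. The more the policy visits a pair, the more that pair is penalized, much as a road slows down under traffic. *How far does the contraction guarantee extend to the equation that this training procedure solves?*

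For finite MDPs with an exact model and fully covering population data, the contributions are as follows:

- For every rollout length $h\ge2$, approximately solving the equation is PPAD-complete below an explicit temperature $\alpha_0>0$. This holds for every nontrivial mixture of the two sources and every penalty coefficient in $(0,1]$.
- In the same regime, the equation can have exponentially many solutions.
- For $h=1$, or above an explicit temperature $\alpha_1$, a contracting iteration solves the equation. For a fixed mixture and penalty coefficient, $h\ge2$ and large $H$, both $\alpha_0$ and $\alpha_1$ have order $hH^{3/2}$.

Values lie in $[0,H]$. For long horizons, therefore, entropy regularization restores a worst-case guarantee only after it has made the policy almost uniform.

## 2 Related Work

**Model-based offline RL:** MOPO [Yu et al., 2020], COMBO [Yu et al., 2021] and MOBILE [Sun et al., 2023] also mix real data with rollouts. The policy improvement analyses of COMBO and MICRO use an MDP that interpolates between the sources with a constant weight. This removes the feedback studied here.

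**Robust RL:** A fixed rectangular uncertainty set gives a contraction [Iyengar, 2005; Nilim and El Ghaoui, 2005]. This includes the state disturbances of Kuang et al. [2022]. For a fixed discount, value iteration solves these problems efficiently to any given accuracy.

**Policy-dependent environments:** Smoothing or regularizing the policy is known to restore convergence in on-policy approximate policy iteration [Perkins and Precup, 2002], mean-field games [Cui and Koeppl, 2021] and performative RL [Mandal et al., 2023]. PPAD-completeness is known for general stationary mean-field games [Yardim et al., 2024] and for performative prediction beyond its contractive regime [Anagnostides et al., 2026].

**This work:** The last two results are the closest. There are two differences. 1) Their reductions may design how the environment responds to the learner. Here least-squares regression dictates the response, and more visits to a pair can only lower its target. 2) The usual Lipschitz argument gives contraction here at a temperature of order $hH^2$. We lower this to $hH^{3/2}$, using the total-variance technique of Azar et al. [2013], and prove that this order is optimal.

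## 3 Preliminaries

**MDP and soft values:** Let $\mathcal S$ and $\mathcal A$ be finite, with transition kernel $P$, rewards $r\in[0,1]$, discount $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. All norms are sup norms. For $\alpha>0$, put
$$V_Q(s)=\alpha\log\Big(\frac1{|\mathcal A|}\sum_a e^{Q(s,a)/\alpha}\Big).$$
Up to a constant, this is the soft actor-critic value [Haarnoja et al., 2018]. A policy is *greedy* for $Q$ if $\pi(a|s)\propto e^{Q(s,a)/\alpha}$. For $\alpha=0$, $V_Q(s)=\max_aQ(s,a)$, and a greedy policy is any policy supported on maximizers.

**Conservative backup:** Each state $s'$ has an uncertainty set $U(s')$ that contains $s'$. Define
$$V^-(s')=\min_{\bar s\in U(s')}V(\bar s),\qquad g_V(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}\big[V(s')-V^-(s')\big].$$
For a penalty coefficient $\beta\in(0,1]$ and weights $w(s,a)\in[0,1]$, let
$$\mathcal T_wQ=r+\gamma\big(PV_Q-\beta\,w\,g_{V_Q}\big).\tag{1}$$
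MICRO uses $w=0$ on real data and $w=1$ on model data. For fixed $w$, the operator is a monotone $\gamma$-contraction of $[0,H]^{\mathcal S\times\mathcal A}$. It is nonincreasing in $w$.

**Pure-Circuit:** PPAD is the complexity class of approximate Brouwer fixed points [Papadimitriou, 1994]. A Pure-Circuit instance is a set of nodes, each the output of exactly one gate. The task is to label the nodes by $0$, $1$ or $\bot$ subject to two rules.

- NOR has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [Deligkas et al., 2022].

## 4 Problem Formulation

Let $d(s,a)>0$ be the offline data distribution, with state marginal $d(s)$. The model equals $P$. As in Janner et al. [2019], rollouts start at data states and last $h$ steps. Under policy $\pi$, the model data have distribution
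$$\rho_\pi(s,a)=\frac1h\sum_{t=0}^{h-1}\Pr\nolimits_\pi(s_t=s\mid s_0\sim d)\,\pi(a|s).$$

A fraction $f\in(0,1)$ of each batch is model data. A sample at $(s,a)$ therefore comes from the model with probability
$$w_\pi(s,a)=W\Big(\frac{\rho_\pi(s,a)}{d(s,a)}\Big),\qquad W(R)=\frac{fR}{fR+1-f}.\tag{2}$$
Least squares returns the conditional mean of the target. Hence the tabular population update of the critic is $\mathcal T_{w_\pi}$. Training is at rest when the rollouts come from the current policy and neither the actor nor the critic moves.

**Definition 1.** An *$\varepsilon$-solution* is a pair $(Q,\pi)$ such that $Q\in[0,H]^{\mathcal S\times\mathcal A}$, $\pi$ is greedy for $Q$, and
$$\|Q-\mathcal T_{w_\pi}Q\|\le\varepsilon.$$
A *solution* is a $0$-solution.

In complexity statements, the rational parameters $\gamma,f,\beta,\alpha,\varepsilon$ and the integer $h$ are fixed. The input is $(P,r,U,d)$, with rational entries. For $\alpha>0$, only $Q$ needs to be output. The constant function $Q=H/2$ always gives a $1/2$-solution.

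**Proposition 1.** *A solution exists. For every $\varepsilon>0$, finding an $\varepsilon$-solution is in PPAD.*

The proof is in Appendix A.1.

## 5 Methodology

### 5.1 An Amplifier Built from Conservative Backups

Let $h\ge2$ and $p=\beta f$. Let $K$ be the smallest even integer with $K\ge\sqrt{8pH}$. Define
$$\kappa=\frac{\gamma p}{1-\gamma^2(1-p)}\in(0,1],\qquad
\alpha_0=\frac{\gamma^2\kappa\,p(1-f)(h-1)H^2}{16K}.\tag{3}$$

The hard instances consist of *cells*, which amplify a difference in values in three stages:

1. The difference tilts the policy at $h-1$ consecutive decisions.
2. The tilts multiply along a rollout and change the weights (2) on a grid of states.
3. The backup on the grid evaluates a random walk whose drift is set by those weights. A drift $\Delta$ changes the value by about $\Delta H^2/K$.

The construction uses a signal level $\lambda$, a tilt $\xi$ and a drift $\Delta$. Put
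$$\psi(u)=\beta\,W\Big(\frac1h\sum_{t=0}^{h-1}(1+u)^t\Big),\qquad \sigma=\frac{\gamma\Delta H^2}{2K+8\Delta H}<\frac H8 .$$
They are required to satisfy
$$\frac{\gamma\kappa\lambda}2-2H\varepsilon>2\alpha\operatorname{artanh}\xi,\qquad
\psi(-\xi)<p-\Delta,\qquad \psi(\xi)>p+\Delta,\qquad \sigma-H\varepsilon>\lambda.\tag{4}$$

**Proposition 2.** *(a) If $0\le\alpha<\alpha_0$, then (4) holds for some rational $\lambda,\Delta,\varepsilon>0$ and $\xi\in(0,1)$.*

*(b) There is $H_0(f,\beta)$ such that, if $H\ge H_0$ and $\alpha\le\alpha_0/10$, one can take $\varepsilon=1/200$ and $\lambda=H/20$.*

The proof is in Appendix A.2.

A cell is specified by one or two input cells, a threshold $\theta$ with $|\theta|\le\lambda/2$, and a marked action $a^\star\in\mathcal A=\{0,1\}$. It is a *follower* if $a^\star=0$ and an *inverter* if $a^\star=1$.

Let $L=\lceil K/(2\Delta)\rceil$. The grid states are $z_{k,j}$ for $0\le k\le L$ and $0\le j\le K$. Such a state is *interior* if $k<L$ and $0<j<K$. Table 1 lists all states. It uses a small rational $\iota>0$, and each leak probability is subtracted from the main transition.

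**Table 1:** One cell. The two actions are identical except at the states $c_i$.

| State | Reward | Main transition | Leak |
|---|---|---|---|
| $c_i$, $1\le i<h-1$ | $0$ | action 1: $y$; action 0: $e$ | under $a^\star$ only: $c_{i+1}$ w.p. $\iota$ |
| $c_{h-1}$ | $0$ | action 1: $y$; action 0: $e$ | under $a^\star$ only: each $z_{k,j}$ w.p. $\iota^{L+1-k}$ |
| $y$ | $1$ | $y'$ | none |
| $y'$ | $1$ | $y$ | $c_1$ w.p. $\iota$ |
| $e$ | $1-\kappa(1/2-\theta/H)$ | $e$ | $c_1$ w.p. $\iota$ |
| interior $z_{k,j}$ | $j/K$ | $z_{k+1,j+1}$ w.p. $p$, else $z_{k+1,j}$ | none |
| other $z_{k,j}$ | $j/K$ | $b_j$ | none |
| $b_j$, $0\le j\le K$ | $j/K$ | $b_j$ | $c_1$ w.p. $\iota$ |

The *output state* of the cell is $o=z_{0,K/2}$.

Set the distance to $1$ between $z_{k,j}$ and $z_{k,j+1}$, and between $y'$ and the output state of each input cell. All other distinct states are at distance $2$. This is a metric, and $U(s)$ is the closed unit ball around $s$. Cells interact only through these sets.

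Under the uniform policy, each cell is an irreducible Markov chain. Let $d$ be the average of the stationary state-action distributions of the cells. Thus $d$ is stationary for the uniform behavior policy.

Given $Q$, the *signal* of a cell is $V_Q(o)-H/2$. Its *input* $x$ is the smallest signal among its input cells.

**Proposition 3 (Amplification).** *Assume (4). For all sufficiently small $\iota$, independently of the number of cells and their wiring, every $\varepsilon$-solution has the following properties.*

- *A follower has signal at least $\lambda$ if $x\ge\theta+\lambda/2$, and at most $-\lambda$ if $x\le\theta-\lambda/2$.*
- *An inverter satisfies the same statement with the two conclusions exchanged.*

The proof is in Appendix A.3.

### 5.2 Theoretical Analysis

**Theorem 1 (Hardness).** *Let $\gamma,f\in(0,1)$, $\beta\in(0,1]$ and $h\ge2$.*

*(a) If $0\le\alpha<\alpha_0$, finding an $\varepsilon$-solution is PPAD-complete for some $\varepsilon>0$ that depends only on $(\gamma,f,\beta,h,\alpha)$.*

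*(b) If $H\ge H_0(f,\beta)$ and $0\le\alpha\le\alpha_0/10$, this holds with $\varepsilon=1/200$.*

*Hardness holds with two actions, uncertainty sets that are unit balls of a metric, and data that are stationary for the uniform policy.*

Unless PPAD $=$ FP, no deterministic polynomial-time scheme therefore reaches this residual on all instances, whatever its step sizes or update order. The next result needs no complexity assumption.

**Theorem 2 (Multiplicity).** *In the setting of Theorem 1(a), for every $n$ there is an instance with $O(n)$ states and $2^n$ solutions with distinct value functions. In the setting of (b), these value functions are pairwise at least $H/10$ apart. For $\alpha=0$ and $n=1$, there is a state from which the true returns of the two policies differ by at least $\gamma\kappa H/3$.*

In particular, for $0<\alpha<\alpha_0$, the combined update of actor, rollouts and critic on these instances is not a contraction in any metric.

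**Theorem 3 (Contractive regimes).** *In each of the following cases, all solutions of an instance have the same value function.*

*(a) Let $h=1$ and $\alpha\ge0$. A $\gamma^kH$-solution is obtained in $k$ sweeps, each solving one concave maximization over the action simplex per state.*

*(b) Let $\alpha\ge\alpha_1:=3\sqrt\beta\,hH^{3/2}$. Start from the uniform policy, and alternately compute the fixed point of $\mathcal T_{w_\pi}$ and its greedy policy. After $k+1$ rounds, this gives a $2^{-k}H$-solution.*

The proofs are in Appendices A.4 and A.5.

To compare the thresholds, suppose $h\ge2$, $\gamma\ge1/2$ and $\beta fH\ge1$. Then $1-\gamma^2(1-p)\le2/H+p\le3p$, so $\gamma^2\kappa\ge1/24$. Also $K\le(\sqrt8+2)\sqrt{pH}$. It follows that
$$\alpha_0\ge\frac{(1-f)\sqrt f}{2000}\,\sqrt\beta\,(h-1)H^{3/2},\qquad \frac{\alpha_1}{\alpha_0}\le\frac{12000}{(1-f)\sqrt f}.$$
For fixed $f$, the thresholds thus match in $\beta$, $h$ and $H$ simultaneously throughout this range.

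### 5.3 Practical Parameter Values

Liu et al. [2024] use $\gamma=0.99$. Two of their nine tasks use $h=1$, and the other seven use the settings in Table 2. At each of these settings, Theorem 1(a) covers all $\alpha\le2$, with rewards scaled to $[0,1]$. This is a worst-case statement about the parameters and does not concern the benchmark environments.

**Table 2:** The threshold (3), rounded down.

| $h$ | $\beta$ | $f$ | $K$ | $\alpha_0$ |
|---|---|---|---|---|
| 5 | 0.5 | 0.95 | 20 | 2.8 |
| 5 | 1 | 0.95 | 28 | 4.1 |
| 10 | 1 | 0.95 | 28 | 9.2 |
| 5 | 0.1 | 0.5 | 8 | 5.5 |
| 5 | 0.5 | 0.5 | 16 | 17.8 |

## 6 Conclusion

In the tabular population setting with an exact model, a contraction guarantee can be recovered for one-step rollouts. For longer rollouts, a fixed mixture and a fixed penalty coefficient, it requires a temperature of order $hH^{3/2}$ as $H$ grows. The cause is the dependence of the weights on the policy. Freezing the rollout policy, or penalizing both sources equally, gives an operator (1) with fixed weights and restores contraction.

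The main limitation is that the hard instances contain rare states. Their data probabilities vary by a large factor, which depends on the parameters but not on the instance size. The results also concern reaching a rest point of training, and they do not imply that finding a good policy is hard.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Map $(Q,\pi)$ to the set of pairs $(\mathcal T_{w_\pi}Q,\pi')$ with $\pi'$ greedy for $Q$. This correspondence acts on a compact convex set, has a closed graph, and has nonempty convex values. Kakutani's theorem gives a solution.

Let $\alpha>0$, and write $\pi_Q$ for the greedy policy. The map $Q\mapsto\log\pi_Q$ is $(2/\alpha)$-Lipschitz. Each $\rho_\pi(s,a)$ is a polynomial in $\pi$ of degree at most $h$ with nonnegative coefficients. Moreover, $\operatorname{logit}w_\pi-\log\rho_\pi$ does not depend on $\pi$. Hence
$$\|\operatorname{logit}w_{\pi_Q}-\operatorname{logit}w_{\pi_{Q'}}\|\le h\|\log\pi_Q-\log\pi_{Q'}\|\le\frac{2h}\alpha\|Q-Q'\|.\tag{5}$$
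Since $0\le g_V\le H$, the map $Q\mapsto\mathcal T_{w_{\pi_Q}}Q$ has Lipschitz constant at most $\gamma+\beta hH/(2\alpha)$.

Finding a point moved by at most $\varepsilon$ is in PPAD for self-maps of a box that can be evaluated to any precision in polynomial time and have a Lipschitz constant of polynomial bit length [Papadimitriou, 1994; Etessami and Yannakakis, 2010]. This settles $\alpha>0$.

For $\alpha=0$, put $\delta=\varepsilon/4$ and find a $\delta$-solution at temperature $\delta/\ell$, where $\ell\ge\log|\mathcal A|$. At each state, raise all entries within $\delta$ of the maximum to the maximum. Every other action has probability at most $e^{-\ell}$. Delete these actions, renormalize, and round the policy to rationals with the same precision.

Both $Q$ and its value function change by at most $\delta$. The distribution $\rho_\pi$ is $h$-Lipschitz in the largest statewise $\ell_1$ change of $\pi$. The weights are $f/((1-f)\min d)$-Lipschitz in $\rho_\pi$. A polynomially large $\ell$ therefore changes the weights by at most $\delta/H$, and the new residual is at most $4\delta$. ∎

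### A.2 Proof of Proposition 2

Note that $\psi(0)=p$ and $\psi'(0)=p(1-f)(h-1)/2$.

(a) Condition (4) becomes weaker as $\alpha$ decreases, so assume $\alpha>0$. Choose a rational $\chi\in(0,1)$ with $\chi^2\alpha_0>\alpha$. Set
$$\xi=\frac{\chi\gamma\kappa\lambda}{4\alpha},\qquad\Delta=\chi\psi'(0)\xi.$$
As $\lambda\to0$,
$$2\alpha\operatorname{artanh}\xi\sim\chi\frac{\gamma\kappa\lambda}2,\qquad \psi(\pm\xi)-p\sim\pm\frac\Delta\chi,\qquad \sigma\sim\chi^2\frac{\alpha_0}{\alpha}\lambda.$$
Thus (4) holds for small $\lambda$ with $\varepsilon=0$. The inequalities are strict, so it also holds for some $\varepsilon>0$.

(b) Set
$$\Delta=\frac K{4H},\qquad \xi=\frac{K}{Hp(1-f)(h-1)},$$
which gives $\sigma=\gamma H/16$. Let $H\to\infty$ with $f$ and $\beta$ fixed. Then $\gamma,\kappa\to1$, and $h\xi\to0$ uniformly in $h\ge2$.

For $t<h$ we have $(1\pm\xi)^t=1\pm t\xi(1+O(h\xi))$. Hence $\psi(\pm\xi)=p\pm(2+o(1))\Delta$, uniformly in $h$. This gives the two middle inequalities.

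Take $\lambda=H/20$ and $\varepsilon=1/200$. In the first inequality, the left side is $(0.015-o(1))H$. Since $2\alpha_0\xi=\gamma^2\kappa H/8$, the right side is at most $(0.0125+o(1))H$. Finally, $\sigma-H\varepsilon=(0.0575-o(1))H>\lambda$. ∎

### A.3 Proof of Proposition 3

Fix an $\varepsilon$-solution and a cell, and write $V=V_Q$. Constants in $O(\iota)$ depend only on the parameters and on $L$. Write $\varepsilon'=\varepsilon+C\iota$ for a sufficiently large constant $C$ of this kind. Put
$$R(s)=\frac{\sum_a\rho_\pi(s,a)}{d(s)},\qquad q(s)=\beta W(R(s)).$$

**Lemma 1.** *At a state whose two actions are identical,*
$$\Big|V(s)-r(s)-\gamma\,\mathbb E_{s'}\big[(1-q(s))V(s')+q(s)V^-(s')\big]\Big|\le\varepsilon.$$

*Proof.* Let $B$ be the backup in the display. Choose $a$ with $\pi(a|s)\ge1/2$, and let $a'$ be the other action. Greediness gives $Q(s,a')\le V(s)\le Q(s,a)$.

Since $d(s,\cdot)=d(s)/2$, we have $w_\pi(s,a)\ge W(R(s))\ge w_\pi(s,a')$. The backup is nonincreasing in the weight. Therefore $Q(s,a)\le B+\varepsilon$ and $Q(s,a')\ge B-\varepsilon$. ∎

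**Lemma 2.** *We have $R(y)=1+O(\iota)$, and every grid state $z$ satisfies*
$$R(z)=\frac1h\sum_{t=0}^{h-1}\ \prod_{i=h-t}^{h-1}2\pi(a^\star|c_i)+O(\iota).$$

*Proof.* Let $P_\pi$ and $P_0$ be the state transition matrices of $\pi$ and of the uniform policy. By a change of measure to the stationary chain $P_0$,
$$\frac{\Pr_\pi(s_t=s\mid s_0\sim d)}{d(s)}=\mathbb E_0\Big[\prod_{i<t}\frac{P_\pi(s_i,s_{i+1})}{P_0(s_i,s_{i+1})}\ \Big|\ s_t=s\Big].$$
Each factor lies in $[0,2]$, and it equals $1$ at states with identical actions. It suffices to identify the previous $h-1$ states up to an event of probability $O(\iota)$.

The only predecessor of $y'$ is $y$, and $d(y')=d(y)$. Hence the predecessor of $y$ is $y'$ with probability $1-\iota$. This proves the first claim.

The stationary flow from $c_{h-1}$ into $z_{k,j}$ is $I_k=d(c_{h-1})\iota^{L+1-k}/2$. All other flow into this state comes from layer $k-1$. By induction on the layer, the total mass of layer $k-1$ is at most $(K+1)\sum_{l<k}I_l=O(\iota)I_k$. So the predecessor of $z_{k,j}$ is $c_{h-1}$ with probability $1-O(\iota)$.

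For $i\ge2$, the only predecessor of $c_i$ is $c_{i-1}$. Each transition on this path requires the marked action, so leaving $c_i$ contributes the factor $2\pi(a^\star|c_i)$. ∎

**Lemma 3.** *For every $i$,*
$$\big|Q(c_i,1)-Q(c_i,0)-\gamma\kappa(x-\theta)\big|\le2H\varepsilon'.$$

*Proof.* Ignoring a leak changes a backup by $O(\iota)$. The uncertainty sets of $e$ and $b_j$ are singletons, so Lemma 1 gives
$$\big|V(e)-H+\kappa(H/2-\theta)\big|\le H\varepsilon',\qquad |V(b_j)-Hj/K|\le H\varepsilon'.\tag{6}$$

Let $M=H/2+x\in[0,H]$. By Lemma 2, $q(y)=p+O(\iota)$. Thus $(V(y),V(y'))$ satisfies the system
$$v=1+\gamma\big[(1-p)v'+p\min\{v',M\}\big],\qquad v'=1+\gamma v$$
with residual at most $\varepsilon'$. This system is a $\gamma$-contraction. Its fixed point is $v=H-\kappa(H-M)$ and $v'=H-\gamma\kappa(H-M)\ge M$. Hence
$$|V(y)-V(e)-\kappa(x-\theta)|\le2H\varepsilon'.$$

The set $U(y)$ is also a singleton. So $Q(c_i,1)$ and $Q(c_i,0)$ are within $\varepsilon'$ of $\gamma V(y)$ and $\gamma V(e)$, respectively. The claim follows from $1+\gamma H=H$. ∎

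**Lemma 4.** *If $q\le p-\Delta$ at all interior states, then $V(o)\ge H/2+\sigma-H\varepsilon'$. If $q\ge p+\Delta$ at all interior states, then $V(o)\le H/2-\sigma+H\varepsilon'$.*

*Proof.* Let $\varphi(j)=4j(K-j)/K^2$ and
$$F^\pm(k,j)=\frac{Hj}K\pm\sigma\Big(1-\frac kL\Big)\varphi(j).$$
Both functions increase in $j$, because $|\varphi(j+1)-\varphi(j)|\le4/K$ and $\sigma<H/8$. At an interior state, the backup of Lemma 1 with parameter $q$ therefore acts on them as
$$B_qF^\pm(k,j)=\frac jK+\gamma\,\mathbb E\,F^\pm(k+1,j+X).$$
Here $X$ is a Bernoulli$(p)$ variable minus an independent Bernoulli$(q)$ variable.

Take $q=p\mp\Delta$, which lies in $[0,1]$ by (4). Then $\mathbb EX=\pm\Delta$ and $\mathbb EX^2\le2p+\Delta$. Consequently,
$$B_{p\mp\Delta}F^\pm-F^\pm=\pm\Big(\frac{\gamma\Delta H}K-\sigma D\Big),$$
where
$$D=\Big(1-\frac kL\Big)\varphi(j)-\gamma\Big(1-\frac{k+1}L\Big)\mathbb E\varphi(j+X).$$
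Since $\varphi$ is quadratic and takes values in $[0,1]$,
$$D\le\frac1H+\frac1L+\frac{4\Delta}K+\frac{4(2p+\Delta)}{K^2}\le\frac2H+\frac{8\Delta}K=\frac{\gamma\Delta H}{K\sigma}.$$
The second inequality uses $K^2\ge8pH$, $K\ge2$ and $1/L\le2\Delta/K$. Thus $B_{p-\Delta}F^+\ge F^+$ and $B_{p+\Delta}F^-\le F^-$.

Suppose $q\le p-\Delta$ at all interior states. We show that $V\ge F^+-H\varepsilon'$ by backward induction on $k$. At non-interior states, $F^+=Hj/K$, and the claim follows from (6) and Lemma 1. At interior states, monotonicity gives
$$V\ge B_{p-\Delta}V-\varepsilon\ge B_{p-\Delta}F^+-\gamma H\varepsilon'-\varepsilon\ge F^+-H\varepsilon'.$$
If instead $q\ge p+\Delta$, the reversed inequalities give $V\le F^-+H\varepsilon'$. Finally, $F^\pm(0,K/2)=H/2\pm\sigma$. ∎

*Proof of Proposition 3.* Take $\iota$ small enough that the strict inequalities (4) absorb every $O(\iota)$ term. Suppose $|x-\theta|\ge\lambda/2$.

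By Lemma 3, the same action is preferred at every $c_i$, by a margin greater than $2\alpha\operatorname{artanh}\xi$. It is action 1 if $x>\theta$ and action 0 otherwise. Its probability is at least $(1+\xi)/2$, also when $\alpha=0$.

If the preferred action is $a^\star$, Lemma 2 gives $q\ge\psi(\xi)-O(\iota)>p+\Delta$ on the grid. By Lemma 4, the signal is at most $-\lambda$. Otherwise $q\le\psi(-\xi)+O(\iota)<p-\Delta$, and the signal is at least $\lambda$. ∎

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Membership in PPAD is Proposition 1. For hardness, fix the constants from Propositions 2 and 3. Given a Pure-Circuit instance, create one cell per node.

- The output of a NOR gate is an inverter with $\theta=0$ that reads both inputs.
- The outputs of a PURIFY gate are followers with $\theta=-\lambda/2$ and $\theta=\lambda/2$ that read its input.

Each cell has constant size and rational data, so the reduction takes polynomial time. Given an $\varepsilon$-solution, label a node $0$ if its signal is at least $\lambda$, $1$ if its signal is at most $-\lambda$, and $\bot$ otherwise.

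At a NOR gate, two inputs labeled $0$ give $x\ge\lambda$, so the output is $1$. An input labeled $1$ gives $x\le-\lambda$, so the output is $0$.

At a PURIFY gate with $|x|\ge\lambda$, the input clears both thresholds by at least $\lambda/2$, so both outputs copy it. For arbitrary $x$, the first output is $0$ if $x\ge0$, and the second is $1$ if $x\le0$. Every gate is satisfied. ∎

*Proof of Theorem 2.* Take $n$ followers with $\theta=0$, each reading itself, and choose a sign for each. Modify the computation of $V^-(y')$ as follows. In a positive cell, replace $V(o)$ by $\max\{V(o),H/2+\lambda\}$. In a negative cell, replace it by $\min\{V(o),H/2-\lambda\}$.

The modified equation has a solution by the Kakutani argument of Appendix A.1. Appendix A.3 uses the input only through the number $M\in[0,H]$, so Proposition 3 applies to the modified input. Each signal therefore has the chosen sign and magnitude at least $\lambda$.

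The replacements are then inactive, and the pair solves the original equation. Different sign patterns give value functions at least $2\lambda$ apart.

For $\alpha=0$, the positive solution plays action 1 at $c_1$ and has true return $\gamma H+O(\iota)$ from there. The negative solution plays action 0 and has true return $\gamma H(1-\kappa/2)+O(\iota)$. For small $\iota$, the difference is at least $\gamma\kappa H/3$. ∎

### A.5 Proof of Theorem 3

**(a)** For $h=1$, the weight $w_\pi(s,a)$ depends only on $\pi(a|s)$. Fix $s$, and let $B_a(V,u)$ be the backup (1) of a value function $V$ when $\pi(a|s)=u$. It is continuous and nonincreasing in $u$, and $\gamma$-Lipschitz in $V$.

Call $\pi$ a *local equilibrium* for $V$ if it is greedy for $Q_a=B_a(V,\pi_a)$. Let $v$ be the soft value of this $Q$. The local equilibria are exactly the maximizers of the concave function
$$\sum_a\int_0^{\pi_a}B_a(V,u)\,du-\alpha\,\mathrm{KL}(\pi\,\|\,\mathrm{uniform}).$$
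This is the congestion potential of Beckmann et al. [1956] with an entropy term.

Let $(\pi,v)$ and $(\pi',v')$ be local equilibria for $V$ and $V'$. Choose $a$ with $\pi_a>0$ and $\pi_a\ge\pi'_a$. If $\alpha>0$, then $v=Q_a-\alpha\log(|\mathcal A|\pi_a)$, and likewise for $v'$. If $\alpha=0$, then $v=Q_a$ and $v'\ge Q'_a$. In both cases,
$$v-v'\le B_a(V,\pi_a)-B_a(V',\pi'_a)\le\gamma\|V-V'\|.$$
By symmetry, $V\mapsto(v(s))_s$ is well defined and is a $\gamma$-contraction of $[0,H]^{\mathcal S}$. The value function of any solution is its unique fixed point.

Iterate this map from $V_0=0$. The pair $(Q,\pi)$ produced in sweep $k$ has $V_Q=V_k$. Its residual is at most $\gamma\|V_k-V_{k-1}\|\le\gamma^kH$.

**(b)** For $u\in\mathbb R^{\mathcal S\times\mathcal A}$, let $Q^u$ be the fixed point of $\mathcal T_w$ with $\operatorname{logit}w=u$.

**Lemma 5.** *For $\alpha>0$, we have $\|Q^u-Q^{u'}\|\le\sqrt{\beta/2}\,H^{3/2}\|u-u'\|$.*

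*Proof.* Move $u$ along a segment. By contraction, $Q$, $V$ and $V^-$ are Lipschitz along it, so all three are differentiable almost everywhere. Fix an interior point where they are differentiable.

For each $s'$, choose a minimizer $\bar s\in U(s')$. The nonnegative function $V(\bar s)-V^-(s')$ vanishes at this point, so its derivative vanishes too.

Let $\tilde P(\cdot|s,a)$ draw $s'\sim P(\cdot|s,a)$ and replace it by $\bar s$ with probability $\beta w(s,a)$. Let $N$ be the state-action transition matrix formed from $\tilde P$ and $\pi_Q$. Put $G=(I-\gamma N)^{-1}$, a nonnegative matrix with row sums $H$. Then $Q=r+\gamma\tilde PV$, and differentiating gives
$$\dot Q=-G\big[\gamma\beta w(1-w)g_V\,\dot u\big].$$

Let $\nu=\gamma^2\operatorname{Var}_{\tilde P}(V)$. Conditioning on whether the replacement occurs gives
$$\nu\ge\gamma^2\beta w(1-\beta w)g_V^2\ge\gamma^2\beta w(1-w)g_V^2.$$
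Since $w(1-w)\le1/4$, it follows that $\gamma\beta w(1-w)g_V\le\frac12\sqrt{\beta\nu}$.

Next, $0\le V(s)\le\sum_a\pi_Q(a|s)Q(s,a)$, so Jensen's inequality gives $\tilde PV^2\le NQ^2$. Therefore
$$\nu=\gamma^2\tilde PV^2-(Q-r)^2\le\gamma NQ^2-Q^2+2H.$$
Applying $G$ yields $G\nu\le2H^2$. By Cauchy–Schwarz, $G\sqrt\nu\le\sqrt{2H^3}$. Hence $\|\dot Q\|\le\sqrt{\beta/2}\,H^{3/2}\|\dot u\|$, and integrating along the segment proves the lemma. ∎

By Lemma 5 and (5), the map $u\mapsto\operatorname{logit}w_{\pi_{Q^u}}$ has Lipschitz constant at most $\sqrt{2\beta}\,hH^{3/2}/\alpha<1/2$. Its fixed points correspond to solutions, so the solution is unique.

Let $u_0$ be the logit weights of the uniform policy, and let $u_k$ be the iterates. Every $Q$ with entries in $[0,H]$ satisfies $|\log(|\mathcal A|\pi_Q)|\le H/\alpha$. By (5), $\|u_1-u_0\|\le hH/\alpha$. The residual of $Q^{u_k}$ is therefore at most
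$$\frac{\beta H}4\|u_{k+1}-u_k\|\le2^{-k}\,\frac{\beta hH^2}{4\alpha}\le2^{-k}H.\qquad∎$$
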